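\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NG}{\mathcal{N_G}}
\newcommand{\NL}{\mathcal{N_L}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Stability Proof for Distributed Optimal Generation and Load-Side Frequency Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Liu, Tang and Hill designed a distributed controller that restores the frequency and the inter-area exchanges of a lossless nonlinear power network at least cost. Their main theorem states that an equilibrium is asymptotically stable once the conserved quantities of the controller are fixed. It assumes smooth strongly convex costs and strongly concave utilities, equilibrium angle differences below $\pi/2$, and a bound on the control gains. This paper gives a shorter proof under the same assumptions. Generators and loads are written in one common form, and a single identity shows that the Jacobian has no eigenvalue with non-negative real part. The proof needs no optimality conditions, uniqueness lemma or invariance principle, and it yields local exponential stability.
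\end{abstract}

\begin{IEEEkeywords}
Frequency regulation, load-side control, exponential stability.
\end{IEEEkeywords}

\section{Introduction}

After a change in demand, a power system has to recover its nominal frequency and the scheduled exchanges between its control areas. Distributed controllers let generators and flexible loads share this task economically \cite{mzl,czl}. The controller of Yang, Liu, Tang and Hill \cite{ylth} does so for a nonlinear network with turbine-governor dynamics, without exact knowledge of the damping coefficients. It adds four auxiliary variables at each bus, which makes the closed loop laborious to analyse.

Three kinds of stability argument are common for such controllers. The first combines an energy function with LaSalle's invariance principle \cite{tdp,kmdl,ylth}. The second adds cross terms to make the Lyapunov function strictly decreasing, which gives exponential rates \cite{wdm,czl}. The third examines the spectrum of the linearization, as was done for distributed averaging control of inverters in \cite{sdb}.

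The only proof we know of the main result of \cite{ylth}, its Theorem~2, is the original one, which is of the first kind. It characterizes the equilibrium through the Karush-Kuhn-Tucker conditions, proves uniqueness, and establishes positivity of a trigonometric potential. It then bounds a Lyapunov derivative by two convexity inequalities and Schur complements, with separate terms for generators and loads. A compactness argument and LaSalle's principle complete it.

This paper gives a proof of the third kind, with the following features.

(i) A change of variables puts all buses in the same form. The gain condition is then used in one place, through the inequality $\ip{v}{w}\geq-\frac14|v-w|^2$.

(ii) None of the steps just listed is required. The only stability result quoted in the proof is Lyapunov's indirect method.

(iii) Under the assumptions and gain condition of \cite{ylth}, and with the same conserved quantities fixed, the conclusion improves from asymptotic to local exponential stability.

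Some ingredients are borrowed. The variable $M\omega+\alpha\lambda$ and the weights in our identity come from the Lyapunov function of \cite{ylth}, and our last step is an algebraic counterpart of its analysis of the invariant set. A similar variable appears in \cite{czl}, and the governor weights appear in \cite{tdp}. Testing an eigenvector against the dissipation is standard for dissipative Hamiltonian matrices; see \cite{mms}.

Section II recalls the model. Section III rewrites the controller and treats optimality and stability. Section IV evaluates the gain condition on an example, and Section V concludes.

\textit{Notations:} For real or complex vectors, $\ip{v}{w}=\re(\bar v^Tw)$ and $|v|^2=\ip{v}{v}$. This product is symmetric, and $\ip{v}{Xw}=\ip{X^Tv}{w}$ for a real matrix $X$. The image and kernel of $X$ are $\im X$ and $\ker X$. The symbol $\col(\cdot)$ stacks vectors, and $1_n$ is the all-ones vector. The matrices $M,D,T,R,K,\alpha,T_p$ are diagonal with entries $M_i$, $D_i$, and so on. Other indexed quantities are collected in column vectors.

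\section{Problem Formulation}

Consider a connected lossless network with fixed voltage magnitudes and incidence matrix $C_p$. Its bus set $\mathcal N=\{1,\dots,n\}$ consists of the generator buses $\NG$, listed first, and the load buses $\NL$. It is also partitioned into $k$ control areas. Let $E\in\mathbb R^{k\times n}$ have $E_{si}=1$ if bus $i$ lies in area $s$, and $E_{si}=0$ otherwise.

Let $\theta$ be the bus angles, $\omega=\dot\theta$ the frequency deviations, $\xi=C_p^T\theta$ the angle differences, and $P=T_p\sin\xi$ the line flows, where $T_{p_e}>0$ for each line $e$. The structure-preserving model \cite{bh} used in \cite{ylth} is
\begin{equation}\label{model}
\begin{aligned}
\dot\xi&=C_p^T\omega\\
M_i\dot\omega_i&=-D_i\omega_i+P_{m_i}-(C_pP)_i,&&i\in\NG\\
T_i\dot P_{m_i}&=-R_i^{-1}\omega_i-P_{m_i}+P_{c_i},&&i\in\NG\\
0&=-D_i\omega_i-d_i-r_i-(C_pP)_i,&&i\in\NL.
\end{aligned}
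\end{equation}
Here $P_{m_i}$ is the mechanical power, $P_{c_i}$ its set-point, $d_i$ the controllable load and $r_i$ the constant uncontrollable load. The constants $M_i,D_i,T_i,R_i$ in \eqref{model} are positive. We extend the data to all buses by
\begin{equation}\label{conv}
M_i=T_i=0,\ R_i=1\ \ (i\in\NL),\quad r_i=0\ \ (i\in\NG).
\end{equation}

Each generator has a cost $F_i$ and each load has a utility $U_i$.

\textit{Assumption 1:} $F_i,U_i\in C^2(\mathbb R)$, with $\nabla^2F_i\geq a_i>0$ for $i\in\NG$ and $\nabla^2U_i\leq a_i<0$ for $i\in\NL$.

\textit{Assumption 2:} $\nabla F_i$ and $\nabla U_i$ have Lipschitz constant $b_i\geq|a_i|$.

Let $P_t\in\mathbb R^k$, with $1_k^TP_t=0$, contain the scheduled net exports of the areas, and put $m=\col(P_m,-d)$. The desired operating point solves
\begin{equation}\label{olfc}
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{i\in\NG}F_i(P_{m_i})-\sum_{i\in\NL}U_i(d_i)\\
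\text{subject to}\quad&m-r=C_pP,\quad EC_pP=P_t.
\end{aligned}
\end{equation}

\section{Distributed Optimal Frequency Regulation}

We first put the closed loop in a form common to all buses. The stability proof in Section III-C uses only this form and is independent of Section III-B.

\subsection{Distributed Control Algorithm}

Let $L_c$ be the Laplacian of a connected, undirected, positively weighted communication graph on $\mathcal N$. Let $L$ be the Laplacian of its subgraph of intra-area links, in which each area is connected. Thus $\ker L_c=\im 1_n$ and $\ker L=\im E^T$. Column $s$ of $J\in\mathbb R^{n\times k}$ is the unit vector of one chosen bus in area $s$, so $EJ=I_k$. The gains are $K_i\geq0$ and $\alpha_i>0$, with $\alpha_i$ constant on each area.

The controller of \cite{ylth} is as follows. At a generator bus, with $\eta_i=(\nabla F_i)^{-1}(-\lambda_i-\alpha_i^{-1}M_i\omega_i)$,
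\begin{align*}
\dot P_{c_i}&=P_{m_i}-P_{c_i}-\alpha_i^2a_i(P_{c_i}-\eta_i)\\
\alpha_i\dot\lambda_i&=K_i\omega_i-P_{m_i}-\alpha_iR_iP_{c_i}+(1+\alpha_iR_i)\eta_i\\
&\quad+(C_pP-L_c\phi)_i.
\end{align*}
At a load bus, with $\eta_i=(\nabla U_i)^{-1}(-\lambda_i)$,
\begin{align*}
\dot d_i&=\alpha_i^2a_i(d_i-\eta_i)+\omega_i\\
\alpha_i\dot\lambda_i&=K_i\omega_i+(1+\alpha_i)(d_i-\eta_i)+(C_pP-L_c\phi)_i.
\end{align*}
The remaining variables $\phi,\gamma,z\in\mathbb R^n$ obey \eqref{cf}--\eqref{ch} below, where $\mu=M\omega+\alpha\lambda$.

To merge the two types of bus, let $g_i=\eta_i$ at generators and $g_i=-\eta_i$ at loads. In both cases $g_i$ is a function of $\mu_i$ alone. By Assumptions 1 and 2 it is $C^1$, with
\begin{equation}\label{slope}
g_i'(\mu_i)=-\frac1{\alpha_ih_i},\qquad |a_i|\leq h_i\leq b_i,
\end{equation}
where $h_i$ is $\nabla^2F_i(\eta_i)$ or $-\nabla^2U_i(\eta_i)$. Write $\omega=\col(\omega_{\mathcal G},\omega_{\mathcal L})$ and define
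\begin{align*}
p&=\col(P_c,-d),&u&=\alpha(p-g),\\
A&=\diag(|a_i|),&\nu_i&=\begin{cases}R_i(p_i-m_i),&i\in\NG\\ \omega_i,&i\in\NL.\end{cases}
\end{align*}
With convention \eqref{conv}, both equations for $\lambda_i$ read
\begin{equation}\label{lam}
\alpha\dot\lambda=K\omega-Ru+g-m+C_pP-L_c\phi,
\end{equation}
and the closed loop becomes
\begin{subequations}\label{cs}
\begin{align}
\dot\xi&=C_p^T\omega\label{ca}\\
M\dot\omega&=-D\omega+m-r-C_pP\label{cb}\\
RT\dot m&=\nu-\omega\label{cc}\\
R\dot p&=-\nu-\alpha ARu\label{cd}\\
\dot\mu&=(K-D)\omega-Ru+g-r-L_c\phi\label{ce}\\
\dot\phi&=L_c(\mu-\gamma)\label{cf}\\
\dot\gamma&=L_c\phi-L(\gamma+z)-JP_t\label{cg}\\
\dot z&=L\gamma.\label{ch}
\end{align}
\end{subequations}
Equation \eqref{cd} collects the equations for $P_c$ and $-d$, and \eqref{ce} is the sum of \eqref{lam} and \eqref{cb}.

At a load bus, \eqref{cc} is $0=0$ and \eqref{cb} gives $\omega_i$ as a smooth Lipschitz function of $\xi$ and $p_i$. Hence \eqref{cs} is an ordinary differential equation $\dot x=f(x)$, with $f\in C^1$ and
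\[
x=\col(\xi,\omega_{\mathcal G},P_m,p,\mu,\phi,\gamma,z).
\]
This state and the original variables are Lipschitz functions of each other, so stability statements pass between them.

\subsection{Optimality}

For completeness we reprove the optimality statement of \cite[Theorem 1]{ylth}.

\begin{theorem}\label{the1}
Under Assumption 1, every equilibrium of \eqref{cs} has $\omega=0$, and its $(P_m,d,P)$ solves \eqref{olfc}.
\end{theorem}

\textit{Proof:} By \eqref{ca} and \eqref{cc}, $\nu=\omega=\beta1_n$ for some $\beta\in\mathbb R$. So $p_i-m_i$ is $\beta/R_i$ or $0$, and $u_i=-\beta/(\alpha_i|a_i|R_i)$ by \eqref{cd}. Summing the rows of \eqref{lam} gives
\[
0=\sum\nolimits_i\big(K_i\beta-(R_i+\alpha_i^{-1})u_i+p_i-m_i\big),
\]
which is a positive multiple of $\beta$. Therefore $\beta=0$, $m=p=g$ and $L_c\phi=C_pP$. The constraints of \eqref{olfc} now follow from \eqref{cb} and from \eqref{cg} multiplied by $E$.

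By \eqref{ch} and \eqref{cf}, $\mu=\alpha\lambda$ is constant on each area, so $\lambda=E^T\Lambda$ for some $\Lambda\in\mathbb R^k$. Since $m=g$, the objective, as a convex function of $m$, has gradient $-\lambda$ at the equilibrium. Any feasible $(\hat m,\hat P)$ satisfies $\lambda^T(\hat m-m)=\Lambda^TEC_p(\hat P-P)=0$, so its objective value is no smaller. $\hfill\blacksquare$

\subsection{Stability}

Fix an equilibrium $x^*$ of \eqref{cs}. As in \cite{ylth}, we require the following.

\textit{Assumption 3:} $|\xi_e^*|<\pi/2$ for every line $e$.

Adding elements of $\ker L_c$ to $\phi$ and $\gamma$, or of $\ker L$ to $z$, does not change $f$, so equilibria are never isolated. In \cite[Lemma 3 and its proof]{ylth}, $x^*$ is singled out by the conserved quantities $1_n^T\phi$, $1_n^T\gamma$ and $Ez$. The states that share these values with $x^*$ form the affine space $x^*+\mathcal S$, where
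\[
\mathcal S=\{x:\ \xi\in\im C_p^T,\ \ \phi,\gamma\in\im L_c,\ \ z\in\im L\}.
\]
The space $\im L_c=1_n^\perp$ contains $\im L$ and $JP_t$. Thus $f$ takes its values in $\mathcal S$, and $x^*+\mathcal S$ is invariant. Stability of $x^*$ refers to the dynamics on this space.

The gain condition is
\begin{equation}\label{sc}
\alpha_i\varrho_i<1\quad\text{for all }i\in\mathcal N,
\end{equation}
where
\[
\varrho_i=\frac{b_i(K_i-D_i)^2}{4D_i}+R_i\Big(\frac{b_i}{|a_i|}-1\Big).
\]
By \eqref{conv}, these are the constants $\varrho_i$ of \cite[Theorem 2]{ylth} for both types of bus. So \eqref{sc} is exactly the hypothesis made there, that the gain of each area is below the reciprocal of its largest $\varrho_i$. It enters only through the next lemma.

\begin{lemma}\label{lem}
If \eqref{sc} holds and $|a_i|\leq h_i\leq b_i$, then
\begin{align*}
q_i={}&\frac{|\mu_i|^2}{\alpha_ih_i}+\ip{\omega_i}{D_i\omega_i-(K_i-D_i)\mu_i}\\
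&+R_i\ip{\alpha_i|a_i|p_i+\mu_i}{\alpha_ip_i+\mu_i/h_i}
\end{align*}
is positive for every nonzero $(\omega_i,p_i,\mu_i)\in\mathbb C^3$.
\end{lemma}

\textit{Proof:} If $\mu_i=0$, then $q_i=D_i|\omega_i|^2+R_i|a_i|\alpha_i^2|p_i|^2>0$. Otherwise, take the factors $D_i$ and $|a_i|$ out of the two products and apply $\ip{v}{w}\geq-\frac14|v-w|^2$ to each. The differences $v-w$ are $(K_i-D_i)\mu_i/D_i$ and $(|a_i|^{-1}-h_i^{-1})\mu_i$. Hence $q_i\geq(1-\alpha_i\sigma_i)|\mu_i|^2/(\alpha_ih_i)$, where
\begin{equation}\label{sigma}
\sigma_i=\frac{h_i(K_i-D_i)^2}{4D_i}+\frac{R_i}{4}\Big(\frac{h_i}{|a_i|}-1\Big)\Big(1-\frac{|a_i|}{h_i}\Big).
\end{equation}
Term by term, $\sigma_i\leq\varrho_i$, so $q_i>0$. $\hfill\blacksquare$

We can now prove the main theorem of \cite{ylth}.

\begin{theorem}\label{the2}
Let Assumptions 1--3 and condition \eqref{sc} hold. Then $x^*$ is asymptotically stable, and in fact locally exponentially stable, for system \eqref{cs} on $x^*+\mathcal S$.
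\end{theorem}

\textit{Proof:} By Lyapunov's indirect method, an equilibrium of a $C^1$ vector field is locally exponentially stable if every eigenvalue of its Jacobian has negative real part \cite[Theorem 4.7 and Corollary 4.3]{kh}. It therefore suffices to show that if $x$ lies in the complexification of $\mathcal S$ and $f'(x^*)x=\kappa x$ with $\re\kappa\geq0$, then $x=0$.

In this proof, unstarred variables denote the components of $x$ and the corresponding linearized values of $\omega_{\mathcal L},m,\nu,u$. Let $H=\diag(h_i)$ be given by \eqref{slope} at $x^*$. Let $W=T_p\diag(\cos\xi_e^*)$, which is positive definite by Assumption 3. Then $u=\alpha p+H^{-1}\mu$ and
\begin{subequations}\label{eig}
\begin{align}
\kappa\xi&=C_p^T\omega\\
\kappa M\omega&=-D\omega+m-C_pW\xi\label{eb}\\
\kappa RTm&=\nu-\omega\\
\kappa Rp&=-\nu-\alpha ARu\\
\kappa\mu&=(K-D)\omega-Ru-(\alpha H)^{-1}\mu-L_c\phi\label{ee}\\
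\kappa\phi&=L_c(\mu-\gamma)\label{ef}\\
\kappa\gamma&=L_c\phi-L(\gamma+z)\label{eg}\\
\kappa z&=L\gamma.
\end{align}
\end{subequations}

Take the products of these equations with $W\xi$, $\omega$, $m$, $p$, $\mu$, $\phi$, $\gamma$, $z$, respectively, and add them. The left side is $(\re\kappa)(\ip{\xi}{W\xi}+\mathcal E)\geq0$, where
\begin{align*}
\mathcal E={}&\ip{\omega}{M\omega}+\ip{m}{RTm}+\ip{p}{Rp}\\
&+|\mu|^2+|\phi|^2+|\gamma|^2+|z|^2.
\end{align*}
On the right, each of $\ip{\omega}{C_pW\xi}$, $\ip{\omega}{m}$, $\ip{\mu}{L_c\phi}$, $\ip{\gamma}{L_c\phi}$ and $\ip{\gamma}{Lz}$ occurs once with each sign. The terms in $\nu$ give $-\ip{p-m}{\nu}$, which equals $-\ip{p-m}{R(p-m)}$ because $p_i=m_i$ at load buses. The terms in $u$ give $-\ip{\alpha Ap+\mu}{Ru}$. Thus
\begin{multline}\label{id}
(\re\kappa)\big(\ip{\xi}{W\xi}+\mathcal E\big)\\
=-\ip{p-m}{R(p-m)}-\ip{\gamma}{L\gamma}-\sum\nolimits_iq_i.
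\end{multline}
By Lemma \ref{lem}, no term on the right is positive, so all of them vanish. Hence $\omega=\mu=p=m=0$, and $u=0$.

Now \eqref{eb} gives $C_pW\xi=0$. Writing $\xi=C_p^T\theta$, we get $\ip{\xi}{W\xi}=\ip{\theta}{C_pW\xi}=0$, so $\xi=0$. Finally, the image and kernel of a real symmetric matrix meet only in $0$. Therefore \eqref{ee} gives $L_c\phi=0$ and so $\phi=0$; then \eqref{ef} gives $L_c\gamma=0$ and so $\gamma=0$; then \eqref{eg} gives $Lz=0$ and so $z=0$. Thus $x=0$. $\hfill\blacksquare$

\textit{Remark 1:} Theorem \ref{the2} also covers perturbations that change the conserved quantities. Every state near $x^*$ is a point of $x^*+\mathcal S$ plus a small shift of $(\phi,\gamma,z)$ that leaves $f$ unchanged. Its solution therefore stays near $x^*$ and converges exponentially to the same shift of $x^*$, which has the same physical variables.

\textit{Remark 2:} The proof uses Lemma \ref{lem} only with the curvatures $h_i$ at $x^*$. So Theorem \ref{the2} remains true if \eqref{sc} is weakened to $\alpha_i\sigma_i<1$ for all $i$, with \eqref{sigma} evaluated at $x^*$.

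\textit{Remark 3:} To conclude that $\xi=\xi^*$, the proof in \cite{ylth} appeals to full column rank of $C_p$, which holds only for trees. The relation $\xi\in\im C_p^T$ used above holds for meshed networks as well.

Unlike linearization, an energy function also gives an explicit region of attraction. This is not part of Theorem \ref{the2}, but it follows from the same computation if one adds LaSalle's principle, as in \cite{ylth}. Let
\begin{align*}
\Phi(\xi)&=\sum\nolimits_eT_{p_e}\int_{\xi_e^*}^{\xi_e}(\sin\tau-\sin\xi_e^*)\,d\tau,\\
\mathcal B&=\{\xi:\ |\xi_e+\xi_e^*|\leq\pi\text{ for all }e\}.
\end{align*}
The integrand equals $2\cos\frac{\tau+\xi_e^*}2\sin\frac{\tau-\xi_e^*}2$. Under Assumption 3 it has the sign of $\tau-\xi_e^*$ whenever $|\tau+\xi_e^*|<\pi$. So $\Phi\geq0$ on $\mathcal B$, and $c=\min_{\partial\mathcal B}\Phi>0$. Let $V=\Phi+\mathcal E/2$, with $\mathcal E$ evaluated at the deviations from equilibrium, which we mark by tildes.

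\begin{proposition}\label{prop}
Under the hypotheses of Theorem \ref{the2}, every solution starting in $x^*+\mathcal S$ with $\xi(0)\in\mathcal B$ and $V(x(0))<c$ converges to $x^*$.
\end{proposition}

\textit{Proof:} By \eqref{slope} and the mean value theorem, at each time $\tilde g_i=-\tilde\mu_i/(\alpha_ih_i)$ for some $h_i\in[|a_i|,b_i]$. The deviations thus satisfy \eqref{eig} with $d/dt$ in place of $\kappa$ and $\tilde P=\nabla\Phi$ in place of $W\xi$. The same products show that $\dot V$ equals the right side of \eqref{id}, so $\dot V\leq0$. Hence $\xi$ cannot reach $\partial\mathcal B$, and the compact set $\{x\in x^*+\mathcal S:\xi\in\mathcal B,\ V\leq V(x(0))\}$ is forward invariant.

By LaSalle's principle \cite[Theorem 4.4]{kh}, the solution approaches the largest invariant subset of this set on which $\dot V=0$. There $\tilde\omega,\tilde\mu,\tilde p,\tilde m$ vanish identically by Lemma \ref{lem}. Then $C_p\tilde P=0$, so $\ip{\tilde\xi}{\tilde P}=0$, and the sign property gives $\tilde\xi=0$. As before, \eqref{ee}, \eqref{ef} and \eqref{eg} give in turn $\tilde\phi\equiv0$, $\tilde\gamma\equiv0$ and $\tilde z\equiv0$. $\hfill\blacksquare$

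\textit{Remark 4:} The proof in \cite{ylth}, though not its theorem, asserts convergence whenever $\xi(0)$ is interior to $\mathcal B$, on the ground that $\xi$ stays there. That step needs a restriction such as $V<c$, since a solution can cross a face of $\mathcal B$ with $C_p^T\omega$ pointing outward. We make no claim for such larger initial data.

\section{Numerical Example}

The gain conditions can be checked by hand for the IEEE 39-bus data of \cite{ylth}, with exact inertias in the controller. The costs and utilities are quadratic, so we may take $b_i=h_i\leq4$. Also $R_i\leq1$, $\alpha_i=1$, $K_i=1.2$ and $D_i\in[0.8,1.2]$, whence $(K_i-D_i)^2/(4D_i)\leq0.05$. If $|a_i|=h_i$, then $\varrho_i\leq0.2$, and Theorem \ref{the2} applies to any equilibrium satisfying Assumption 3.

Suppose instead that the controller uses the cautious bounds $|a_i|=h_i/2$. Then $\varrho_i\geq1$ at every load bus, and \eqref{sc} fails. However, $\sigma_i\leq0.2+1/8<1$, so such an equilibrium is still locally exponentially stable by Remark 2.

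\section{Conclusion}

Once generators and loads are written in a common form, the stability theorem of Yang, Liu, Tang and Hill follows from one inequality at each bus and one identity for the eigenvectors of the Jacobian. Under their assumptions, and with the conserved quantities fixed, this argument gives local exponential stability on both radial and meshed networks.

\end{document}
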